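# Does Periodicity Help Quickest Change Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the delay in detecting a change in an independent and periodically identically distributed (i.p.i.d.) process depends only on the average information per sample. This paper asks whether it is better for that information to arrive evenly or unevenly over the cycle. Lorden's minimax delay is determined up to $o(1)$ for general i.p.i.d. processes. It is then shown that, among all periodic signals of given power in white Gaussian noise, those of constant magnitude are strictly the quickest to detect. For rare Poisson counts the answer depends on the direction of the change: every uneven profile slows the detection of an increase and speeds the detection of a decrease, by up to half a period.

## 1. Introduction

Quickest change detection is concerned with raising an alarm soon after the law of an observed process changes, while keeping false alarms rare [5], [6], [7]. Traffic counts, social network activity and neural recordings follow a cycle even when nothing is wrong. Banerjee, Gurram and Whipps [1] introduced i.p.i.d. processes to model such data. They proved that if the mean time to false alarm must be at least $\beta$, the minimax delay is $(1+o(1))(\log\beta)/I$. Here $I$ is the Kullback–Leibler divergence averaged over one period.

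This formula does not see the cycle. It gives the same delay for a road whose traffic all passes at rush hour and for a road with the same daily traffic spread evenly. We ask on which road a change is detected sooner.

Two effects compete. A detector gains from an uneven cycle, because it can raise its alarms just before the quiet hours instead of waiting through them. It also loses, because the worst change point falls at the start of those hours. We show that for Gaussian signals in continuous time the loss always exceeds the gain, whatever the shape, strength or period of the signal. In discrete time the same holds up to a sampling correction of less than half a sample. This is not a general principle: for a decrease in the rate of rare events, the gain always exceeds the loss.

Earlier work falls into three groups.

- For i.i.d. data and for Brownian motion with constant drift, CUSUM is exactly optimal [8]–[11], and its delay is known up to $o(1)$ [6], [7]. The effect of grouping i.i.d. observations has been studied numerically [16].
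- For i.p.i.d. data, the minimax results [1], [2], [4] build on Lai's theory [12] and are of first order. Periodic thresholds are optimal in the Bayesian problem [3] and were conjectured to be optimal in Lorden's problem [2].
- For time-varying drifts and intensities, CUSUM is exactly optimal when time is measured by accumulated information [13] or by the number of events [14], [15]. These clocks remove the effect studied here.

We know of no earlier second-order minimax theory for i.p.i.d. processes, and of no comparison of this kind.

## 2. Model to Capture Uneven Arrival of Information

**Definition 1** ([1])**.** A sequence $\{X_n\}$ is i.p.i.d. with law $(f_1,\dots,f_T)$ if its terms are independent, $X_n$ has density $f_n$, and $f_{n+T}=f_n$ for all $n$.

The observations may take values in any measurable space. Under $\mathsf P_\nu$, the density of $X_n$ is $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$, where $\{g_n\}$ also has period $T$. Under $\mathsf P_\infty$ there is no change. We take $f_n$ and $g_n$ to be mutually absolutely continuous and write

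$$Z_n=\log\frac{g_n(X_n)}{f_n(X_n)},\qquad S_{n,m}=\sum_{i=n+1}^m Z_i,\qquad S_m=S_{0,m}.$$

Throughout, we assume that each $Z_n$ has finite variance under both laws, and that $S_T$ is nonarithmetic (not concentrated on the multiples of one number). Define

$$I=\frac{\mathsf E_1S_T}{T}>0,\qquad I'=-\frac{\mathsf E_\infty S_T}{T}>0,\qquad \sigma^2=\frac{\operatorname{Var}_1S_T}{T}.$$

The information received by time $n$ is $t_n=\mathsf E_1S_n$. It lags behind an even schedule by $p_n=nI-t_n$, which is periodic. Let $\bar p$ and $p_*$ be the average and the minimum of $p_n$ over a period.

**Definition 2.** The *imbalance* of the model is $L=(\bar p-p_*)/I$.

Since $p_{n+1}\le p_n+I$, we have $0\le L\le (T-1)/2$. The value $0$ occurs exactly when all slots are equally informative.

Section 3 finds the minimax delay up to $o(1)$. Sections 4 and 5 answer our question for Gaussian and Poisson data. All proofs are in Section 7.

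## 3. A Second-Order Theory for General i.p.i.d. Processes

We use Lorden's formulation [5]:

$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big],\qquad d(\beta)=\inf_{\mathsf E_\infty\tau\ge\beta}\mathrm{WADD}(\tau).$$

The two competing effects correspond to two optimal stopping problems:

$$h_n(x)=\sup_\kappa\,\mathsf E_1\big[(-x-S_{n,\kappa}-p_\kappa)^+;\ \kappa<\infty\big],\tag{1}$$

$$G_n(y)=\inf_\kappa\,\big\{I\,\mathsf E_1[\kappa-n]+e^{-y}\,\mathsf P_\infty(\kappa<\infty)\big\}.\tag{2}$$

Here $\kappa\in\{n,n+1,\dots,\infty\}$ ranges over stopping times for $Z_{n+1},Z_{n+2},\dots$. Independent randomization changes neither value.

Problem (1) will locate the least favorable change points. Its i.i.d. version was solved in [17], and the link between such problems and running maxima is developed in [19]. Problem (2) will locate the alarms. It is the periodic version of the power-one testing problem in [18].

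**Lemma 1.** *There are finite periodic sequences $\{a_n\}$, $\{b_n\}$ such that $h_n(x)=-x-p_n$ exactly when $x\le a_n$, and $G_n(y)=e^{-y}$ exactly when $y\ge b_n$. There are also random variables $\xi_n\le a_n$ and $\chi_n\ge b_n$ with*

$$I\,\mathsf P(\xi_n>x)=h_n(x)-\mathsf E_1h_{n+1}(x+Z_{n+1}),$$

$$I\,\mathsf P(\chi_n>y)=G_n(y)-\mathsf E_1G_{n+1}(y+Z_{n+1}).$$

*These variables and their exponentials are integrable.*

Let $\xi$ and $\chi$ have the laws of $\xi_n$ and $\chi_n$ with $n$ uniform over a period. With $\gamma(Y)=\log\mathsf Ee^Y-\mathsf EY$, define

$$C=\log\frac{I'}{I}-1+\gamma(\xi)-\gamma(\chi).\tag{3}$$

We first give a lower bound that holds for all stopping times.

**Theorem 3.1.** *As $\beta\to\infty$, $\ I\,d(\beta)\ge\log(\beta I)+C+o(1)$.*

To attain it, we give the Periodic-CUSUM of [1] a periodic floor and a periodic threshold:

$$W_0=a_0,\qquad W_n=\max\{W_{n-1}+Z_n,\ a_n\},\qquad \tau_A=\inf\{n\ge1:W_n\ge A+b_n\}.\tag{4}$$

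The $2T$ offsets do not depend on $\beta$.

**Theorem 3.2.** *There is a choice $A=\log(\beta I\,\mathsf Ee^\xi)+o(1)$ for which $\mathsf E_\infty\tau_A\ge\beta$ and $I\,\mathrm{WADD}(\tau_A)\le\log(\beta I)+C+o(1)$. Hence*

$$d(\beta)=\frac{\log(\beta I)+C}{I}+o(1).$$

Both $\gamma(\xi)$ and $\gamma(\chi)$ are nonnegative, so (3) alone does not say which effect is larger. We decide this next.

## 4. Change Detection in Gaussian i.p.i.d. Processes

Call the model *Gaussian* if $Z_n\sim\mathcal N(D_n,2D_n)$ under $\mathsf P_1$, where $D_n=D(g_n\|f_n)\ge0$. This covers any periodic shift in the mean of Gaussian vectors with nonsingular periodic covariance. Let $d_{\rm iid}(\beta)$ be the minimax delay of the i.i.d. Gaussian model with the same $I$.

**Theorem 4.1.** *For every Gaussian i.p.i.d. model,*

$$I\,d(\beta)=\log(\beta I)-1+\Delta+o(1),\qquad 0<\Delta\le I\big(L+\tfrac12\big).$$

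*In the i.i.d. case, $\Delta\le\min\{I/2,\ I^{3/2}/9\}$. Consequently, for every period and every profile,*

$$\lim_{\beta\to\infty}\big[d(\beta)-d_{\rm iid}(\beta)\big]>-\min\big\{\tfrac12,\ \tfrac19\sqrt I\big\}.\tag{5}$$

The main assertion is $\Delta>0$. The i.i.d. bound shows that the constant $-1$ cannot be raised.

The proof turns the detector's best rule in (2) into a rule for its opponent in (1). We alter $\mathsf P_\infty$ only on the event of a false alarm, so that false alarms are distributed like true ones. We then reflect the innovation process of the altered law. This gives the opponent change points at the very phases where the detector raises its alarms. An entropy identity shows that the opponent pays no more for these phases than the detector does. The tools are Föllmer's drift [20], used as in Lehec [21], and reflection coupling [22].

The small allowance in (5) is needed because the i.i.d. model also receives its information in discrete portions. It disappears in continuous time. Suppose that we observe

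$$dX(t)=\mu(t)\mathbf 1\{t>\nu\}\,dt+dB(t),$$

where $B$ is a standard Brownian motion, $\mu$ has period $1$, and $\Lambda=\frac12\int_0^1\mu^2\in(0,\infty)$. Let $d_\mu(\beta)$ be the infimum of $\sup_{\nu\ge0}\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu)^+\mid\mathcal F_\nu]$ subject to $\mathsf E_\infty\tau\ge\beta$.

If $|\mu|$ is constant, multiplying by the sign of $\mu$ gives the classical problem. Its value satisfies $\Lambda d_{\rm flat}=A-1+e^{-A}$, where $\Lambda\beta=e^A-A-1$ [10], [11]. Thus $\Lambda d_{\rm flat}(\beta)=\log(\beta\Lambda)-1+o(1)$.

**Theorem 4.2.** *If $|\mu|$ is not almost everywhere constant, then, for the same $\Lambda$,*

$$\liminf_{\beta\to\infty}\big[d_\mu(\beta)-d_{\rm flat}(\beta)\big]>0.$$

## 5. Detection in Poisson i.p.i.d. Models

Let $f_n=\mathrm{Poisson}(\lambda e_n)$ and $g_n=\mathrm{Poisson}(\rho\lambda e_n)$, with $\rho>0$ and $\rho\ne1$. The exposures $e_n\ge0$ have period $T$ and average $1$. A model of this form is fitted to Instagram counts in [2]. Our nonarithmetic assumption says that $(1-\rho)\lambda T/\log\rho$ is irrational.

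The imbalance depends only on the exposures:

$$L=\max_n s_n-\frac1T\sum_{n=1}^Ts_n,\qquad s_n=\sum_{i=1}^n(e_i-1).$$

Let $d_{\rm iid}$ now refer to $e_n\equiv1$.

**Theorem 5.1.** *We have*

$$\lim_{\beta\to\infty}\big[d(\beta)-d_{\rm iid}(\beta)\big]=\begin{cases}+L+\epsilon,&\rho>1,\\ -L+\epsilon,&\rho<1,\end{cases}\qquad |\epsilon|\le\frac{5(1-\rho)^2\,\lambda T^2}{8(\rho\log\rho-\rho+1)}.$$

So for any uneven profile and small enough $\lambda$, an increase is detected later than with even exposure, and a decrease is detected sooner. If all the exposure is in one slot, the difference tends to $(T-1)/2$ samples as $\lambda\to0$. By (5), no Gaussian model gains even half a sample.

The order of the slots also matters. Take $T=24$ with eight slots of exposure $3$. Then $L=8$ if these slots are consecutive, and $L=1$ if they are equally spaced.

## 6. Conclusions and Future Work

We found Lorden's minimax delay for i.p.i.d. processes up to $o(1)$. Uneven arrival of information always hurts for signals in white Gaussian noise. For rare counts it hurts when the rate rises and helps when the rate falls.

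All results concern a fixed model as $\beta\to\infty$. We have not proved that the right side of (5) can be replaced by zero, or that uneven exposure hurts the detection of a Poisson increase for every $\lambda$. The same comparison under Pollak's criterion is also left open.

## 7. Proofs

Below, $c$ is a finite constant that depends only on the model and may change from line to line.

We use the following standard facts. Under $\mathsf P_1$, $e^{-S_{n,m}}$ is a martingale in $m$, and $\mathsf E_1e^{-S_{n,m}/2}$ decays geometrically in $m-n$. If $\mathsf E_1\kappa<\infty$, Wald's identities give

$$I\,\mathsf E_1[\kappa-n]=\mathsf E_1[S_{n,\kappa}+p_\kappa]-p_n,\qquad \mathsf P_\infty(\kappa<\infty)=\mathsf E_1e^{-S_{n,\kappa}}.\tag{6}$$

We also use two renewal theorems [23, Ch. XI], [24]. Let $\mathcal H$ be the renewal measure of a nonarithmetic random walk whose steps have mean $m_1>0$ and second moment $m_2<\infty$.

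- The function $\mathcal H((-\infty,x))-x^+/m_1$ is bounded and tends to $m_2/(2m_1^2)$ as $x\to\infty$.
- For directly Riemann integrable $k$, $\int k(x-u)\,\mathcal H(du)$ is bounded and tends to $m_1^{-1}\int k$ as $x\to\infty$.

Put $c_0=\bar p+I/2+\sigma^2/(2I)$.

**Lemma 2.** *Let $Y_j$ be integrable variables with periodic laws, independent of the data, and let $Y$ be their uniform mixture. Set $F_n(x)=I\sum_{j\ge n}\mathsf P_1(Y_j>x+S_{n,j})$. Then*

$$\lim_{x\to-\infty}[F_n(x)+x+p_n]=\mathsf EY+c_0,\qquad \lim_{x\to\infty}e^xF_n(x)=\frac I{I'}\,\mathsf Ee^Y\in(0,\infty].$$

*Proof.* Split the sum by the residue of $j$ modulo $T$. By the first renewal theorem, the class of $i\in\{n,\dots,n+T-1\}$ contributes

$$\frac{\mathsf EY_i-(t_i-t_n)-x}{T}+\frac I2+\frac{\sigma^2}{2TI}+o(1)$$

as $x\to-\infty$. The average of $t_i-t_n$ over $i$ is $(T-1)I/2-\bar p+p_n$. This gives the first limit.

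Next, a change of measure gives $e^xF_n(x)=I\sum_j\mathsf E_\infty k_j(x+S_{n,j})$, where $k_j(u)=e^u\mathsf P(Y_j>u)$. If $\int k_j=\mathsf Ee^{Y_j}$ is finite, then $k_j$ is directly Riemann integrable, because it is an exponential times a monotone function. The second renewal theorem, applied to $-S$ along each residue class, gives the second limit. The infinite case follows by truncating $Y_j$. ∎

*Proof of Lemma 1.* The function $h_n$ is convex, nonincreasing and 1-Lipschitz. The bounds $u^+\le e^{u-1}$ and $u^+\le e^{u/2}$, with optional stopping, give

$$h_n(x)\le e^{-1-p_*-x},\qquad h_n(x)\le ce^{-x/2}.\tag{7}$$

The Bellman equation is $h_n(x)=\max\{-x-p_n,\ \mathsf E_1h_{n+1}(x+Z_{n+1})\}$. For the nonnegative, nondecreasing function $w_n(x)=h_n(x)+x+p_n$, it reads

$$w_n(x)=\big(\mathsf E_1w_{n+1}(x+Z_{n+1})-I\big)^+.$$

Hence $w_n(-\infty)=(w_{n+1}(-\infty)-I)^+$, and periodicity forces $w_n(-\infty)=0$. The same equation then shows that $w_n$ vanishes exactly on a half-line $(-\infty,a_n]$. Moreover,

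$$h_n(x)-\mathsf E_1h_{n+1}(x+Z_{n+1})=\big(I-\mathsf E_1w_{n+1}(x+Z_{n+1})\big)^+.$$

The right side decreases continuously from $I$ and vanishes for $x\ge a_n$. This defines $\xi_n\le a_n$ and gives

$$\mathsf E_1w_{n+1}(x+Z_{n+1})=w_n(x)+I\,\mathsf P(\xi_n\le x).\tag{8}$$

The left side is at most $\mathsf E_1(x+Z_{n+1}-a_{n+1})^+$, which is integrable at $-\infty$ because $Z_{n+1}$ has finite variance. So $\xi_n$ is integrable.

Now consider $G_n$. Stopping at once gives $G_n(y)\le e^{-y}$. Stopping after the first whole number of periods with $y+S_{n,m}\ge0$ gives $G_n(y)\le c(1+|y|)$. Hence $G_n(y)\le ce^{-y/2}$. The Bellman equation gives

$$G_n(y)-\mathsf E_1G_{n+1}(y+Z_{n+1})=\min\big\{I,\ e^{-y}-\mathsf E_1G_{n+1}(y+Z_{n+1})\big\}.\tag{9}$$

By (2), $e^{-y}-G_{n+1}(y)$ is convex and nondecreasing as a function of $e^{-y}$. Since $\mathsf E_1e^{-Z_{n+1}}=1$, the second entry of the minimum is therefore continuous and nonincreasing in $y$. It lies in $[0,e^{-y}]$ and tends to infinity as $y\to-\infty$. This defines $b_n$ and an integrable variable $\chi_n\ge b_n$.

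Both $\mathsf E_1h_m(x+S_{n,m})$ and $\mathsf E_1G_m(y+S_{n,m})$ tend to zero as $m\to\infty$. By telescoping, $h_n$ and $G_n$ are the functions $F_n$ of Lemma 2 for $\xi$ and $\chi$. We know $h_n$ near $-\infty$ and $G_n$ near $+\infty$, so that lemma gives

$$\mathsf E\xi=-c_0,\qquad \mathsf Ee^\chi=I'/I.\tag{10}$$

In particular, $e^{\chi_n}$ is integrable. ∎

We record three consequences for later use. First, the other two limits in Lemma 2 are

$$R:=\lim_{x\to\infty}e^xh_n(x)=\frac I{I'}\mathsf Ee^\xi,\qquad U:=\lim_{y\to-\infty}[G_n(y)+y+p_n]=\mathsf E\chi+c_0.\tag{11}$$

Together with (10), they give

$$C=\log\mathsf Ee^\xi+U-1.\tag{12}$$

Second, let $\kappa_y=\inf\{m\ge n:y+S_{n,m}\ge b_m\}$, and put $\ell_n(y)=I\,\mathsf E_1[\kappa_y-n]$ and $u_n(y)=\mathsf P_\infty(\kappa_y<\infty)$. Iterating (9) up to $\kappa_y$ gives $G_n(y)=\ell_n(y)+e^{-y}u_n(y)$. Using $\kappa_y$ at the point $y+s$ shows that

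$$G_n(y+s)-G_n(y)\le(e^{-s}-1)e^{-y}u_n(y).$$

The left side tends to $-s$ as $y\to-\infty$. Taking small $s$ of either sign, we get

$$e^{-y}u_n(y)\to1,\qquad \ell_n(y)+y+p_n\to U-1\qquad(y\to-\infty).\tag{13}$$

Third, define $\psi_n(x)=\int_{-\infty}^xe^yw_n'(y)\,dy$, which vanishes for $x\le a_n$. Put $r_n=I\,\mathsf Ee^{\xi_n}$, with average $r=I\,\mathsf Ee^\xi$. A change of measure and (8) give, for $x\ge a_n$,

$$\mathsf E_\infty\psi_{n+1}(x+Z_{n+1})=\int_{-\infty}^xe^y\,\mathsf E_1w_{n+1}'(y+Z_{n+1})\,dy=\psi_n(x)+r_n.\tag{14}$$

By convexity, $0\le 1-w_n'(y)\le h_n(y-1)$. So (7) gives

$$0\le e^x-\psi_n(x)\le ce^{x/2}.\tag{15}$$

*Proof of Theorem 3.1.* As in [8], [9], we weight the change points by the reflections of a CUSUM statistic. Truncating $\tau$ does not increase its delay, so we may take $\tau$ bounded with $\mathsf E_\infty\tau\ge\beta-1$.

Let $V_n=e^{W_n}$, $\pi_0=V_0$ and $\pi_n=V_n-V_{n-1}e^{Z_n}\in[0,c]$. Then $V_j=\sum_{n\le j}\pi_ne^{S_{n,j}}$, and

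$$K:=\mathsf E_\infty V_\tau=\mathsf E_\infty\sum_{n\le\tau}\pi_n.\tag{16}$$

A change of measure gives

$$\mathsf E_\infty\sum_{j<\tau}V_j=\sum_{n\ge0}\mathsf E_\infty\Big[\pi_n\,\mathsf E_{n+1}[(\tau-n)^+\mid X_1,\dots,X_n]\Big]\le K\,\mathrm{WADD}(\tau).$$

Since $w_n$ vanishes at and below $a_n$, (8) shows that $V_nw_n(W_n)-I\sum_{j<n}V_j$ is a zero-mean $\mathsf P_\infty$ martingale. As $w_n(x)\ge x+p_n$,

$$IK\,\mathrm{WADD}(\tau)\ge\mathsf E_\infty[V_\tau(W_\tau+p_\tau)].\tag{17}$$

In the same way, (14) and (15) give

$$K\ge\mathsf E_\infty\psi_\tau(W_\tau)=\mathsf E_\infty\sum_{j<\tau}r_j\ge r(\mathsf E_\infty\tau-T).\tag{18}$$

Now define

$$\Phi_n(x)=e^x\big[G_n(x-\log K)+x-\log K+p_n-U\big].$$

By (9), $\mathsf E_\infty\Phi_{n+1}(x+Z_{n+1})\ge\Phi_n(x)$. By (11), $|\Phi_n|\le\varepsilon_K$ on $(-\infty,a_n]$, where $\varepsilon_K\to0$ as $K\to\infty$. Each reflection in (4) therefore changes $\Phi_n$ by at most $2\varepsilon_K$, and

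$$\mathsf E_\infty\Phi_\tau(W_\tau)\ge-2\varepsilon_K(1+\mathsf E_\infty\tau).$$

Also $\Phi_\tau(W_\tau)\le K+V_\tau(W_\tau+p_\tau-\log K-U)$, because $G_n(y)\le e^{-y}$. Combining these two bounds with (17),

$$I\,\mathrm{WADD}(\tau)\ge\log K+U-1-2\varepsilon_K(1+\mathsf E_\infty\tau)/K.$$

By (18) and (12), the right side is at least $\log(\beta I)+C+o(1)$, uniformly in $\tau$. ∎

*Proof of Theorem 3.2.* All $o(1)$ terms refer to $A\to\infty$.

For the false alarm bound, consider

$$\Phi_n(x)=e^Au_n(x-A)-e^x+\psi_n(x).$$

By (13), this is $o(1)$ uniformly on $x\le a_n$. For $y<b_n$ we have $u_n(y)=\mathsf E_\infty u_{n+1}(y+Z_{n+1})$. So by (14), the $\mathsf P_\infty$ drift of $\Phi_n(W_n)$ before $\tau_A$ is $r_n+o(1)$. At $\tau_A$, the first term of $\Phi_n$ equals $e^A$. Suppose that $\mathsf E_\infty\tau_A<\infty$, since otherwise there is nothing to prove. Stop at $\tau_A\wedge m$, use (15), (16) and Jensen's inequality, and let $m\to\infty$:

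$$e^A-c\sqrt{1+\mathsf E_\infty\tau_A}\le(r+o(1))\,\mathsf E_\infty\tau_A+c.$$

Thus $\mathsf E_\infty\tau_A\ge(1-o(1))e^A/r$.

For the delay, let the change occur at time $n+1$. By monotonicity of (4), the worst state is $W_n=a_n$. Consider

$$\Psi_j(x)=\ell_j(x-A)-h_j(x).$$

By (13), this equals $A+U-1+o(1)$ uniformly on $x\le a_j$. Before $\tau_A$, the process $\Psi_j(W_j)$ has drift $-I$, apart from a change of $o(1)$ at each reflection. A reflection at time $j$ requires $a_n+S_{n,j}<a_j$. So the expected number of reflections is at most $c\sum_j\mathsf E_1e^{-S_{n,j}/2}\le c$.

Finally, $\Psi_j(W_j)\ge-h_j(W_j)$, which is bounded and is $o(1)$ at the almost surely finite time $\tau_A$. Optional stopping gives

$$I\,\mathrm{WADD}(\tau_A)\le A+U-1+o(1).$$

Take $A=\log(r\beta)+o(1)$ and use (12). ∎

*Proof of Theorem 4.1.* Here $I'=I$ and $\sigma^2=2I$. By (11) and (12),

$$\Delta=C+1=\log R+U.$$

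By (7), $\log R\le-1-p_*$. By (10) and Jensen's inequality, $\mathsf E\chi\le0$, so $U\le\bar p+I/2+1$. Hence $\Delta\le I(L+\frac12)$. The rest of the proof has four steps.

**Step 1: altering the false alarms.** On Wiener space with its completed filtration $\{\mathcal F_t\}$, let $B$ be a $\mathsf P_\infty$ Brownian motion. Put $S(t)=-t+\sqrt2B(t)$ and realize $S_n$ as $S(t_n)$. Take $\kappa=\kappa_y$ started at $n=0$, and set

$$\tau=t_\kappa,\qquad K=1/\mathsf P_\infty(\tau<\infty).$$

Define probability measures $\hat{\mathsf P}$ and $\mathsf Q$ by

$$\frac{d\hat{\mathsf P}}{d\mathsf P_\infty}=e^{S(\tau)}\mathbf 1\{\tau<\infty\},\qquad \frac{d\mathsf Q}{d\mathsf P_\infty}=\frac{e^{S(\tau)}}K\mathbf 1\{\tau<\infty\}+\mathbf 1\{\tau=\infty\}.$$

Both have total mass one because $\mathsf P_1(\kappa<\infty)=1$. Also $\mathsf Q(\tau<\infty)=1/K$ and $\mathsf Q(\,\cdot\mid\tau<\infty)=\hat{\mathsf P}$. Up to time $\tau$, $\hat{\mathsf P}$ is the post-change law, and $\hat B(t)=B(t)-\sqrt2(t\wedge\tau)$ is a $\hat{\mathsf P}$ Brownian motion.

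Let $J=\hat{\mathsf E}S(\tau)-\log K$. By (6) and (13), as $y\to-\infty$ we have $K\to\infty$ and

$$J+\hat{\mathsf E}p_\kappa=I\,\hat{\mathsf E}\kappa-\log K\to U-1.\tag{19}$$

The density process $M$ of $\mathsf Q$ is a strictly positive Brownian martingale. So $dM=\sqrt2\,\eta M\,dB$ for a predictable process $\eta$. By Girsanov's theorem, $B'(t)=B(t)-\sqrt2\int_0^t\eta$ is a $\mathsf Q$ Brownian motion, and

$$\log M(t)=\sqrt2\int_0^t\eta\,dB'+\int_0^t\eta^2.$$

Stop when $\int\eta^2$ reaches a fixed level, take $\mathsf Q$ expectations, and apply Jensen's inequality to $x\log x$. Letting the level increase gives

$$\mathsf E_{\mathsf Q}\int_0^\infty\eta^2\le\mathsf E_{\mathsf Q}\log M(\infty)=J/K.$$

Splitting according to whether $\tau$ is finite,

$$\hat{\mathsf E}\int_0^\tau\eta^2+\Gamma\le J,\qquad \Gamma:=K\,\mathsf E_\infty\Big[\int_0^\infty\eta^2;\ \tau=\infty\Big].\tag{20}$$

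Under $\hat{\mathsf P}$ we also have

$$S(\tau)-\log K=\log M(\tau)=\sqrt2\int_0^\tau\eta\,d\hat B+\int_0^\tau(2\eta-\eta^2).$$

By (20), the stochastic integral has mean zero. Therefore

$$2\,\hat{\mathsf E}\int_0^\tau\eta=J+\hat{\mathsf E}\int_0^\tau\eta^2.\tag{21}$$

**Step 2: reflection.** Define

$$S'(t)=t-\sqrt2B'(t)=-S(t)+2\int_0^t\eta.$$

By (21) and (20),

$$\hat{\mathsf E}[-S'(\tau)]=\log K-\hat{\mathsf E}\int_0^\tau\eta^2\ge\log K-J+\Gamma.$$

Under $\mathsf Q$, the increments of $S'$ are independent of the past and have the post-change law. So $h_n(x+S'(t_n))$ is a nonnegative $\mathsf Q$ supermartingale for $\{\mathcal F_{t_n}\}$. Stopping it at $\kappa$ gives

$$h_0(x)\ge\mathsf E_{\mathsf Q}\big[-x-S'(\tau)-p_\kappa;\ \tau<\infty\big]\ge\frac{-x+\log K-J-\hat{\mathsf E}p_\kappa+\Gamma}{K}.$$

Choose $x=\log(KR)$, so that $Kh_0(x)\to1$ by (11). With (19), we obtain

$$\Delta=\log R+U\ge\limsup_{y\to-\infty}\Gamma\ge0.\tag{22}$$

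**Step 3: strictness.** Let $\Lambda=TI$, and extend $t_n$ to all integers by $t_{n+T}=t_n+\Lambda$. Define

$$\varphi(u)=I\min\{n:t_n\ge u\},\qquad q(u)=\varphi(u)-u.$$

Then $\varphi$ is nondecreasing, and $q$ has period $\Lambda$ and oscillation at most $\Lambda$. Write $\langle\cdot\rangle$ for the average over a period.

Let $H_s$ be the time at which Brownian motion with drift $1$ and variance $2$ first reaches $s$. Put $\Pi_sq(u)=\mathsf Eq(u+H_s)$. The density of $H_s$ is unimodal and its maximum tends to zero as $s\to\infty$. So $H_s$ modulo $\Lambda$ tends to the uniform law in total variation. We claim that for all $s,\delta,\varepsilon>0$,

$$\tfrac12\langle|q-\Pi_sq|\rangle-\tfrac12s^2\ \le\ 1+\langle q\rangle-U\ \le\ \delta+\varepsilon+\Big(1+\frac\Lambda\varepsilon\Big)\Big(2\sqrt\Delta+\frac\Delta\delta\Big).\tag{23}$$

For the left inequality, observe $S(t)$ continuously. Stop when it first reaches $-y$, unless $q>\Pi_sq$ at that time, in which case continue to the level $s-y$. Call this time $\tau'$. The Brownian bridges between the times $t_n$ are independent of $\{Z_n\}$ and have the same law under both hypotheses. So $\varphi(\tau')/I$ is a randomized stopping time for (2). Using $\mathsf E_1\tau'=\mathsf E_1S(\tau')$ and $s+e^{-s}\le1+s^2/2$, we get

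$$G_0(y)+y\le1+\tfrac12s^2+\mathsf E\min\{q,\Pi_sq\}(H_{-y}).$$

As $y\to-\infty$, the last term tends to $\langle q\rangle-\frac12\langle|q-\Pi_sq|\rangle$. This proves the left inequality.

For the right inequality, return to Step 1. For $t\le\tau$ put

$$N(t)=KM(t)e^{-S(t)}=1+Ke^{-S(t)}\,\mathsf P_\infty(\tau=\infty\mid\mathcal F_t).$$

Then $N(0)=K$ and $N(\tau)=1$. With $\theta=1-\eta$,

$$\Gamma=\hat{\mathsf E}\int_0^\tau(N-1)\eta^2,\qquad d\log N=-\sqrt2\,\theta\,d\hat B-\theta^2dt.$$

Take $\log K>\delta$. Let $\tau_\delta\le\tau$ be the first time that $\log N=\delta$, and put $H=\int_0^{\tau_\delta}\theta^2$.

By the Dambis–Dubins–Schwarz theorem, $\log N$ on the clock $\int\theta^2$ is a Brownian motion with drift $-1$ and variance $2$. So $H$ has the law of $H_{\log K-\delta}$, with mean $\log K-\delta$. The Green density of this motion killed at $\delta$ is at most $1-e^{-x}$. Hence

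$$\hat{\mathsf E}\int_0^{\tau_\delta}\frac{\theta^2}{N-1}\le\int_0^\infty\frac{1-e^{-x}}{e^x-1}\,dx=1.$$

Now $1-\theta^2=2\eta\theta+\eta^2$, and $N-1\ge\delta$ before $\tau_\delta$. The Cauchy–Schwarz inequality gives

$$\hat{\mathsf E}|\tau_\delta-H|\le2\sqrt\Gamma+\Gamma/\delta.$$

Considering the cases $|\tau_\delta-H|\le\varepsilon$ and $|\tau_\delta-H|>\varepsilon$ separately, we have

$$I\kappa\ge\varphi(\tau_\delta)\ge\varphi(H-\varepsilon)-(1+\Lambda/\varepsilon)\,|\tau_\delta-H|.$$

Here $\hat{\mathsf E}\varphi(H-\varepsilon)=\log K-\delta-\varepsilon+\langle q\rangle+o(1)$. Taking expectations and using (19) and (22) completes the proof of (23).

The function $q$ has slope $-1$ between its jumps. So it has a nonzero Fourier coefficient $\hat q(\omega)=\langle q(u)e^{-i\omega u}\rangle$ at some nonzero $\omega\in(2\pi/\Lambda)\mathbb Z$. Then

$$\langle|q-\Pi_sq|\rangle\ge|\hat q(\omega)|\,\big|1-\mathsf Ee^{i\omega H_s}\big|=|\hat q(\omega)|\,\Big|1-e^{-s(\sqrt{1-4i\omega}-1)/2}\Big|.$$

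This is of order $s$, so the left side of (23) is positive for small $s$. Taking $\delta$ and $\varepsilon$ small shows that $\Delta>0$. The resulting lower bound on $\Delta$ depends only on $\Lambda$, $\omega$ and a positive lower bound for $|\hat q(\omega)|$.

**Step 4: the i.i.d. case.** CUSUM is exactly optimal here [8]. With threshold $A$, its mean time to false alarm is $(1+o(1))e^A/(I\zeta^2)$. Its delay is $(A+\mathsf E_1Z_1^2/(2I)-2\varsigma)/I+o(1)$, where

$$\varsigma=\sum_{n\ge1}\frac{\mathsf E_1S_n^-}{n},\qquad \zeta=\frac1I\exp\Big(-\sum_{n\ge1}\frac{\mathsf E_1e^{-S_n^+}}{n}\Big);$$

see [6], [7]. With $F(t)=\mathsf E_1[S(t)^-+e^{-S(t)^+}]$, this says

$$\Delta=2+\frac I2-2\log I-2\sum_{n\ge1}\frac{F(nI)}n.$$

Itô's formula gives $F'(t)=-\mathsf P_1(S(t)<0)$. Therefore

$$k(t):=\frac{1-F(t)}t=\int_0^1\mathsf P_1(S(st)<0)\,ds,\qquad k(0+)=\tfrac12.$$

The second derivative of $\mathsf P_1(S(u)<0)$ is $e^{-u/4}(1+u/2)/(8\sqrt\pi\,u^{3/2})$. So $0\le k''(t)\le t^{-3/2}/(6\sqrt{\pi e})$.

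Substitute $F(nI)/n=1/n-Ik(nI)$ and apply the error formula for the trapezoidal rule. With $\{x\}$ the fractional part,

$$\Delta=c_1+I^2\int_0^\infty\{t/I\}(1-\{t/I\})\,k''(t)\,dt,$$

where $c_1$ does not depend on $I$. Since $\int_0^\infty\{x\}(1-\{x\})x^{-3/2}dx\le\frac43+\frac12$, the second term lies in $[0,I^{3/2}/9]$. We already know that $0\le\Delta\le I/2$, so letting $I\to0$ gives $c_1=0$. This proves the i.i.d. bound, and (5) follows. ∎

*Proof of Theorem 4.2.* The increment paths of $X$ over intervals of length $1/T$ form a Gaussian i.p.i.d. model with $I=\Lambda/T$. Let $\Delta_T$ and $q_T$ belong to this model. Rounding an alarm up to the grid adds at most $1/T$ to its delay. So Theorem 4.1 gives

$$\liminf_{\beta\to\infty}\big[\Lambda d_\mu(\beta)-\log(\beta\Lambda)+1\big]\ge\Delta_T-\Lambda/T.$$

As $T\to\infty$, $q_T(u)$ converges uniformly to

$$q(u)=\Lambda\min\Big\{t:\tfrac12\int_0^t\mu^2\ge u\Big\}-u.$$

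If $q$ were almost everywhere constant, $\int_0^t\mu^2$ would be linear in $t$, which is excluded. So $\hat q(\omega)\ne0$ for some nonzero $\omega\in(2\pi/\Lambda)\mathbb Z$, and $|\hat q_T(\omega)|$ is bounded away from zero for large $T$. By Step 3, $\liminf_T\Delta_T>0$. Taking $T$ large proves the theorem. ∎

*Proof of Theorem 5.1.* Here $Z_n=X_n\log\rho+(1-\rho)\lambda e_n$. The numbers $I=\lambda(\rho\log\rho-\rho+1)$, $I'$ and $\sigma^2$ do not depend on the profile.

Put $z_n=|1-\rho|\lambda e_n$ and $z=|1-\rho|\lambda T$. Fix a phase $n_*$ with $p_{n_*}=p_*$. We use Hoeffding's lemma: $0\le\gamma(Y)\le z^2/8$ if $Y$ lies in an interval of length $z$.

Suppose that $\rho<1$, so that $Z_n\le z_n$. The left side of (8) vanishes for $x\le a_{n+1}-z_{n+1}$. Hence

$$a_{n+1}-z_{n+1}\le\xi_n\le a_n.$$

Iterating $a_{n+1}\le a_n+z_{n+1}$ around the cycle shows that $\xi$ lies in $[\max_j a_j-z,\ \max_j a_j]$. By (10),

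$$-c_0\le\log\mathsf Ee^\xi\le-c_0+z^2/8.$$

By (6),

$$G_0(y)+y=\inf_{\kappa:\,\mathsf E_1\kappa<\infty}\mathsf E_1\big[y+S_\kappa+e^{-y-S_\kappa}+p_\kappa\big]\ge1+p_*.$$

For very negative $y$, stop at the first time of phase $n_*$ with $y+S_n\ge0$. The overshoot is at most $z$, so $1+p_*\le U\le1+p_*+z^2/2$. Now (12) gives

$$C=-IL-\frac I2-\frac{\sigma^2}{2I}+\epsilon',\qquad 0\le\epsilon'\le\tfrac58z^2.\tag{24}$$

Suppose instead that $\rho>1$, so that $Z_n\ge-z_n$. The right side of (9) vanishes for $y\ge b_{n+1}+z_{n+1}$. Hence $b_n\le\chi_n\le b_{n+1}+z_{n+1}$, and, as before, $\chi$ lies in an interval of length $z$. By (10) and (11),

$$U=c_0+\log(I'/I)-\gamma(\chi),\qquad 0\le\gamma(\chi)\le z^2/8.$$

For large $x$ in (1), stop at the first time of phase $n_*$ with $x+S_n\le-1-p_*$. This time is finite under $\mathsf P_\infty$, and the undershoot $O$ is at most $z$. A change of measure gives

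$$e^xh_0(x)\ge e^{-1-p_*}\,\mathsf E_\infty\big[(1+O)e^{-O}\big]\ge e^{-1-p_*-z^2/2}.$$

With (7), this shows that $-z^2/2\le\log R+1+p_*\le0$. By (11) and (12),

$$C=IL+\frac I2+\frac{\sigma^2}{2I}+2\log\frac{I'}I-2-\epsilon',\qquad 0\le\epsilon'\le\tfrac58z^2.\tag{25}$$

Equations (24) and (25) also hold for $e_n\equiv1$, with $L=0$. Subtract, divide by $I$, and apply Theorem 3.2. ∎

## References

[1] T. Banerjee, P. Gurram, and G. Whipps, "Quickest detection of deviations from periodic statistical behavior," arXiv:1810.12760, 2018.

[2] T. Banerjee, P. Gurram, and G. Whipps, "Minimax-optimal algorithms for detecting changes in statistically periodic random processes," arXiv:1904.04239, 2019.

[3] T. Banerjee, P. Gurram, and G. Whipps, "A Bayesian theory of change detection in statistically periodic random processes," arXiv:1904.03530, 2019.

[4] Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, "Quickest change detection in statistically periodic processes with unknown post-change distribution," arXiv:2303.02826, 2023.

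[5] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[6] A. Tartakovsky, I. Nikiforov, and M. Basseville, *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

[7] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[8] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[9] Y. Ritov, "Decision theoretic optimality of the CUSUM procedure," *Ann. Statist.*, vol. 18, 1990.

[10] A. N. Shiryaev, "Minimax optimality of the method of cumulative sums (CUSUM) in the case of continuous time," *Russian Math. Surveys*, vol. 51, 1996.

[11] M. Beibel, "A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure," *Ann. Statist.*, vol. 24, 1996.

[12] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

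[13] G. V. Moustakides, "Optimality of the CUSUM procedure in continuous time," *Ann. Statist.*, vol. 32, 2004.

[14] N. El Karoui, S. Loisel, and Y. Salhi, "Minimax optimality in robust detection of a disorder time in doubly-stochastic Poisson processes," *Ann. Appl. Probab.*, vol. 27, 2017.

[15] P. J. Laub, N. El Karoui, S. Loisel, and Y. Salhi, "Quickest detection in practice in presence of seasonality: An illustration with call center data," arXiv:2006.04576, 2020.

[16] M. R. Reynolds and Z. G. Stoumbos, "Should observations be grouped for effective process monitoring?" *J. Quality Technology*, vol. 36, 2004.

[17] D. A. Darling, T. Liggett, and H. M. Taylor, "Optimal stopping for partial sums," *Ann. Math. Statist.*, vol. 43, 1972.

[18] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[19] N. El Karoui and A. Meziou, "Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance," *Ann. Probab.*, vol. 36, 2008.

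[20] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*. Springer, 1985.

[21] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[22] T. Lindvall and L. C. G. Rogers, "Coupling of multidimensional diffusions by reflection," *Ann. Probab.*, vol. 14, 1986.

[23] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[24] C. Stone, "On characteristic functions and renewal theory," *Trans. Amer. Math. Soc.*, vol. 120, 1965.
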